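# On Information Regularization with a Score Oracle: Dimension-Free Error in Polynomial Time for Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Information regularization ties a classifier to the marginal density $p$ by penalizing the Fisher information that labels carry about examples. We make this principle algorithmic in high dimension. Let $p$ be a mixture of $k$ smooth log-concave modes with Poincaré constants at most $\sigma^2$. Suppose that the label and the identity of the mode both have regularizer at most $\gamma$, which is a single condition when the classes are the modes. Given $n$ labels and an oracle for $\nabla\log p$ with mean squared error $\varepsilon$, we estimate the conditional with square error $O(\sigma^2(\gamma+\varepsilon)+k/n)$. The constant is universal, and the running time is polynomial in $n$, the dimension $d$, and the condition number of the modes. The algorithm drives pairs of points with common noise and corrects its own failures by recursive majority. For $\sigma^2\gamma\le1$, polynomially many labels cannot improve the order $\sigma^2\gamma$. Without the oracle, $\exp(\Omega(d^{1/3}))$ examples can be necessary, even for two classes and exponentially small $\gamma$.

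## 1 INTRODUCTION

Suppose that a classifier must be trained from $n$ labeled points of $\mathbb R^d$, with $n$ possibly far smaller than $d$, and that a model of the marginal density $p(x)$ is available. Corduneanu and Jaakkola (2003) proposed to favor conditionals whose Fisher information, averaged over $p$, is small. They proved a learning bound for $d=1$ and two labels. In higher dimension they left open both the learning theory and the nonparametric computation. Their optimality equation involves the marginal only through the *score* $\nabla\log p$, which is what score matching estimates from unlabeled data (Hyvärinen, 2005). Solving that equation is not a way forward, because for $d\ge2$ such penalties allow spikes at the labeled points (Nadler, Srebro, and Zhou, 2009). Can a few labels and an approximate score nevertheless yield a good classifier in polynomial time?

We show that they can when the classes are smooth log-concave densities, and more generally when the marginal splits into such modes with a small regularizer. The error is at most a universal constant times the sum of the regularizer, the score error, and the number of modes per labeled point. The first two terms are measured on the length scale of a mode, and neither has to decrease as the dimension grows. We assume no separation of means, no parametric form, and no lower bound on the weights. A variant covers nonconvex modes that are strongly log-concave at large distances, with a constant that depends on the nonconvexity. Two lower bounds show that the dependence on the regularizer is optimal for polynomially many labels, and that polynomially many samples cannot in general replace the score.

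The closest statistical result is that of García Trillos, Hoffmann, and Hosseini (2021). They show that Laplacian eigenfunctions reveal the components of a mixture when the overlap is small and a Fisher-type coupling parameter is small relative to the spectral gaps. Their graph approximation needs a sample exponential in the intrinsic dimension. Cabannes et al. (2021) avoid this cost through regularity assumptions relative to a given kernel. Efficient clustering from samples relies on separated means (Achlioptas and McSherry, 2005; Li and Liu, 2021) or on structure visible in low moments, as for Gaussians (Bakshi et al., 2020). Boedihardjo and Xie (2026) identify a regime in which a quadratic classifier separates two log-concave components. Our second lower bound shows that no method based on samples alone extends efficiently to general log-concave classes.

With a score oracle, Koehler, Lee, and Vuong (2024) *sample* from a broader family of mixtures. Their guarantee multiplies the squared score error by a time of order $d$, or $\log d$ under a log-Sobolev inequality. Our main new idea is an error correction scheme that keeps such errors from accumulating over time. It borrows recursive majority from fault-tolerant computation (von Neumann, 1956). Majority votes on branching diffusions appear, for another purpose, in (Etheridge, Freeman, and Penington, 2017).

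## 2 INFORMATION REGULARIZATION AND THE SCORE

Let $\mathcal Y$ be any finite set of labels. We view a conditional as a probability vector $h(x)=(h(y|x))_{y\in\mathcal Y}$ and write $|\cdot|$ for the Euclidean norm. The information regularizer is

$$R(h)=\int p\sum_y h(y|x)\,|\nabla\log h(y|x)|^2\,dx=4\int p\sum_y\big|\nabla\sqrt{h(y|x)}\big|^2dx, \tag{1}$$

with gradients taken in the weak sense. The concept class is $\mathcal I_\gamma(p)=\{h:R(h)\le\gamma\}$.

### 2.1 MODES OF THE MARGINAL

Let $p=\sum_{c=1}^k\pi_cp_c$ with $\pi_c>0$. We call the densities $p_c$ *modes* and write $\mathrm E_c$ and $\mathrm{Var}_c$ for moments under $p_c$. The posterior of the mode is $w(c|x)=\pi_cp_c(x)/p(x)$. We assume the following.

- **(A1)** $p_c=e^{-\psi_c}$, where $\psi_c$ is smooth and $0\preceq\nabla^2\psi_c\preceq LI$.
- **(A2)** $\mathrm{Var}_cf\le\sigma^2\,\mathrm E_c|\nabla f|^2$ for every $c$ and $f$.
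- **(A3)** $w\in\mathcal I_\gamma(p)$.
- **(A4)** The learner can evaluate a measurable field $s$ with $\int p\,|s-\nabla\log p|^2\le\varepsilon$.

The learner knows $L$ and $\sigma$, but not $k$, $\gamma$, $\varepsilon$, the weights, or the modes. By the recently proved Kannan–Lovász–Simonovits conjecture (see Bizeul, Klartag, and Lehec, 2026), (A2) holds with $\sigma^2$ a universal multiple of the largest directional variance of a mode. Our proofs use only (A2) itself.

Rescaling $x$ by $1/\sigma$ multiplies $\gamma$, $\varepsilon$ and $L$ by $\sigma^2$. Unless $\sigma$ appears explicitly, we therefore take $\sigma=1$ and $L\ge1$. The letter $C$ denotes universal constants.

The regularizer has a dynamical meaning. Put $b_c=\nabla\log p_c$ and $e_c=\mathrm E_c|s-b_c|^2$. The vector $b_c-\nabla\log p=\nabla\log w(c|x)$ has mean zero under $w(\cdot|x)$, so

$$\sum_c\pi_ce_c=R(w)+\int p\,|s-\nabla\log p|^2\le\gamma+\varepsilon. \tag{2}$$

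Thus the single field $s$ approximates the score of each mode where that mode lives, and the regularizer enters exactly as an additional score error.

### 2.2 FROM MODES TO CLUSTERS

A small regularizer does not make the modes disjoint, since two of them may coincide. It does force them to be nearly identical or nearly disjoint, on average.

**Lemma 1** *Under (A2) and (A3) there are disjoint sets $S_g$ of positive probability and an assignment $c\mapsto g(c)$ such that $t_c=\mathrm{TV}\big(p_c,\,p(\cdot\,|S_{g(c)})\big)$ satisfies $\sum_c\pi_ct_c^2\le C\gamma$.*

**Proof** Consider the unit vector $z(x)=(\sqrt{w(c|x)})_c$ and the function
$$V(x)=\sum_cw(c|x)\,|z(x)-\mathrm E_cz|^2.$$
By (A2) and (1), $\mathrm E_pV\le\gamma/4$. Let $o(x,x')=\sum_c\min\{w(c|x),w(c|x')\}$. Then $1-o$ is the total variation distance between two posteriors, and

$$1-o\le|z(x)-z(x')|,\qquad o\,|z(x)-z(x')|^2\le2V(x)+2V(x'). \tag{3}$$

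The set $N=\{V\le1/100\}$ has probability at least $1-25\gamma$. If it is null, the lemma is trivial. On $N\times N$ we have $o(1-o)^2\le1/25$, which excludes $o\in[1/4,3/4]$. By the triangle inequality, $o>3/4$ is therefore an equivalence relation on $N$. It has finitely many classes because the simplex is compact. Let the $S_g$ be the classes of positive probability.

Choose $x_g\in S_g$ with $V(x_g)$ at most the average of $V$ on $S_g$. By (3), $\mathrm E_p|z-\sum_gz(x_g)1_{S_g}|^2\le C\gamma$. Reading this coordinate by coordinate, with distances in $L^2(p)$, gives

$$\sum_c\pi_c\,\mathrm{dist}^2\big(\sqrt{p_c/p},\ \mathrm{span}\{1_{S_g}\}\big)\le C\gamma. \tag{4}$$

Now draw $c\sim\pi$ and independent $X,X'\sim p_c$. Then $\mathrm E|z(X)-z(X')|^2\le\gamma/2$, whereas points of different classes have $|z(x)-z(x')|>3/4$. So $X$ and $X'$ lie in a common $S_g$ with probability at least $1-C\gamma$. Letting $g(c)$ maximize $p_c(S_g)$, we obtain $\sum_c\pi_c(1-p_c(S_{g(c)}))\le C\gamma$.

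Consequently (4) remains true, with a larger $C$, when the span is replaced by the line through $1_{S_{g(c)}}$. The squared distance to this line is $1-\big(\int\sqrt{p_c\,p(\cdot|S_{g(c)})}\big)^2$, which is at least $t_c^2$. □

We call $g(c)$ the *cluster* of $c$.

## 3 LABEL PROPAGATION WITH COMMON NOISE

The computational task is to decide whether two points belong to the same cluster. We use synchronization by noise (Flandoli, Gess, and Scheutzow, 2017). Two Langevin diffusions for one log-concave mode, driven by the same Brownian motion, come close in time of order $\log d$. A small added drift can then make them meet, as in coupling by change of measure (Arnaudon, Thalmaier, and Wang, 2006). Particles that remain in different clusters cannot meet.

The difficulty is that we must run the dynamics with $s$. By (2), a particle can go astray at a rate of order $\gamma+\varepsilon$. If this rate is constant and $d$ is large, almost every run may fail before it finishes. We therefore branch the simulation at regular intervals and take a vote at every branching.

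### 3.1 A TEST FOR PAIRS OF POINTS

Fix the constants $K=10e^6$, $\delta=(8K)^{-2}$ and $\tau=11$, so that $e^{-2\tau}\le\delta$. Set

$$\eta=\frac1{\lceil ndL^2\rceil},\qquad \ell_1=\lceil\log_2n\rceil,\qquad\ell_2=\lceil\log_2(4d/\delta)\rceil,\qquad\ell_3=\ell_2+2.$$

Take a tree in which every inner node has five children. Its levels form three consecutive *stages* of depths $\ell_1,\ell_2,\ell_3$. Each node holds a pair of particles, and the root holds the pair to be tested. Along each edge, perform $\tau/\eta$ simultaneous updates

$$x\leftarrow x+\eta s(x)+\sqrt{2\eta}\,\xi,\qquad x'\leftarrow x'+\eta\big(s(x')+v\big)+\sqrt{2\eta}\,\xi. \tag{5}$$

The standard Gaussian $\xi$ is shared by the two particles and is independent across steps and edges. In the first two stages $v=0$. In the third, $v$ is the projection of $(x-x')/\eta+s(x)-s(x')$ onto the ball of radius $\tau^{-1/2}$. When that vector is already in the ball, the particles meet exactly and stay together.

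A leaf votes 1 if its particles are equal, and 0 otherwise. An inner node takes the majority vote of its children. The test returns the vote of the root. It uses $O(n^4d^6L^2)$ evaluations of $s$.

### 3.2 FROM PAIRS TO PREDICTIONS

Given $n$ labeled points and a test point, the learner proceeds as follows.

1. Shuffle the $n+1$ points. Join two of them if the majority of $\lceil C\log(n+1)\rceil$ independent tests returns 1.
2. While some three points span exactly two edges, delete all three. What remains is a disjoint union of cliques.
3. Output the label frequencies $\hat h$ of the labeled points in the clique of the test point. If the test point is deleted or alone, output the uniform vector.

Step 2 is the standard greedy rule for cluster vertex deletion. Labels enter only in step 3. We count each real arithmetic operation, Gaussian draw and evaluation of $s$ as one operation.

## 4 A DIMENSION-FREE LEARNING THEORY

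### 4.1 THE LEARNING BOUND

**Theorem 2** *Assume (A1)–(A4), and let the examples be drawn independently from $p(x)h(y|x)$ with $h\in\mathcal I_\gamma(p)$. The learner of Section 3 runs in time polynomial in $n$, $d$ and $L\sigma^2$. At an independent test point $X\sim p$ it satisfies*

$$\mathrm E\,|\hat h(X)-h(X)|^2\le\Delta:=C\Big(\sigma^2(\gamma+\varepsilon)+\frac kn\Big), \tag{6}$$

*where $C$ is universal. If $\beta$ is the Bayes error, the most likely label under $\hat h$ is wrong with probability at most $\beta+\sqrt{8\beta\Delta}+4\Delta$.*

When the class-conditional densities satisfy (A1) and (A2), we may take them as the modes. Then $h=w$, and the only link assumed between marginal and labels is $R(h)\le\gamma$. In general a class may occupy many modes, and labels may be noisy within a mode.

### 4.2 DERIVATION OF THE BOUND

Theorem 9 of Appendix B analyzes the test. It provides a collection of *regular* modes and sets $G_c$, empty when $c$ is not regular, such that:

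- **(i)** $\sum_c\pi_c\,(1-p_c(G_c))\le C(\gamma+\varepsilon+1/n)$;
- **(ii)** regular modes of the same cluster are within total variation $1/2$;
- **(iii)** for all $x\in G_c$ and $x'\in G_{c'}$, the test returns $1\{g(c)=g(c')\}$ with probability at least $3/4$.

The exceptions in (iii) are individual points rather than pairs. This is why $k$ does not multiply $\gamma$ in (6).

We first show that $h$ is nearly constant on clusters. Let $u_c=\mathrm E_c|h-\mathrm E_ch|^2$. Since $h(y|x)\le1$, (A2) gives $\sum_c\pi_cu_c\le\gamma$. For regular $c,c'$ in one cluster, integration against $\min(p_c,p_{c'})$ and (ii) give
$$|\mathrm E_ch-\mathrm E_{c'}h|^2\le4(u_c+u_{c'}).$$
Let $\mu_g$ be the mean of $h$ under the regular mode of cluster $g$ with the smallest $u_c$. Then

$$\sum_{c\text{ regular}}\pi_c\,\mathrm E_c|h-\mu_{g(c)}|^2\le9\gamma. \tag{7}$$

Call the test point $X_0$ and give it an unobserved label. For each point draw a mode $c_i\sim w(\cdot|X_i)$, independently of its label given $X_i$. Say that $i$ is *good* if $X_i\in G_{c_i}$, and let $n_b$ be the number of other points.

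Let $\hat h_i$ be the prediction of step 3 when $i$ plays the role of the test point. By exchangeability, the risk equals $(n+1)^{-1}\mathrm E\sum_i|\hat h_i-h(X_i)|^2$. Every term of this sum is at most 2.

By (iii) and a union bound, with probability at least $1-1/(n+1)$ good points are joined exactly when their clusters agree. Assume this event, which does not involve the labels. Every deleted triple then contains a point that is not good, so at most $3n_b$ points are deleted. At most $k$ of the remaining cliques contain good points, and the good points of each come from a single cluster $g$.

Consider such a clique, of size $m\ge2$. Averaging over the labels and separating variance from bias gives

$$\sum_i\mathrm E|\hat h_i-h(X_i)|^2\le\frac m{m-1}+4\sum_i|h(X_i)-\mu_g|^2,$$

where both sums run over the clique. A clique of size one contributes at most 2. The total over all $n+1$ points is therefore at most

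$$2k+14n_b+4\sum_{i\text{ good}}|h(X_i)-\mu_{g(c_i)}|^2.$$

Taking expectations and using (i) and (7) proves (6).

For classification, let $y^*$ and $\hat y$ maximize $h$ and $\hat h$ at $x$. The gap $h(y^*|x)-h(\hat y|x)$ is at most $\sqrt2\,|\hat h-h|$. Where $h(y^*|x)\ge3/4$, a nonzero gap is at least $1/2$, and hence at most $4|\hat h-h|^2$. The remaining region has probability at most $4\beta$, so it contributes at most $\sqrt{8\beta\Delta}$ by Cauchy–Schwarz. □

#### 4.2.1 Extension to Nonconvex Modes

Convexity of $\psi_c$ can be traded for strong convexity at large distances.

**Theorem 3** *Let $\sigma=1$ and $\Lambda\ge1$. Assume (A2)–(A4). In place of (A1), assume that each $\psi_c$ is smooth, that $\|\nabla^2\psi_c\|\le L$, and that for all $x,x'$*

$$\langle\nabla\psi_c(x)-\nabla\psi_c(x'),\,x-x'\rangle\ge\Lambda^{-1}|x-x'|^2-\Lambda|x-x'|. \tag{8}$$

*Then a learner that knows $\Lambda$ attains the bounds of Theorem 2 with a constant depending only on $\Lambda$. Its running time is polynomial for each fixed $\Lambda$.*

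The proof is in Appendix B. For example, a mode may be an arbitrary distribution on a ball of radius $\rho$, such as an arc or a spiral, convolved with standard Gaussian noise. Its Poincaré constant is at most $e^{4\rho^2}$ (Bardet et al., 2018). Its score is within $\rho$ of a Gaussian score, so after rescaling (8) holds with $\Lambda$ depending only on $\rho$.

## 5 LIMITS OF LEARNING

The term $k/n$ in (6) is the usual cost of estimating $k$ label frequencies. The term $\sigma^2\gamma$ does not decrease with $n$. No polynomial number of labels can remove it, even when the marginal is a single known Gaussian.

**Theorem 4** *For each integer $m\ge1$ there is $\kappa_m>0$ with the following property. Let $p=\mathcal N(0,I_d)$, $0<\gamma\le1$, $\binom dm\ge32$ and $n\le\binom dm/(8\gamma)$. Every learner with $n$ labels and full knowledge of $p$ has square error at least $\kappa_m\gamma$ for some binary $h\in\mathcal I_\gamma(p)$.*

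Our second lower bound separates knowing the marginal from sampling it.

**Theorem 5** *There is $\kappa>0$ such that the following holds for all large $d$. Every learner that receives at most $\exp(\kappa d^{1/3})$ examples, labeled or unlabeled, and no score oracle, has classification error at least $0.49$ on some binary problem in which:*

- *both class-conditional densities satisfy (A1) and (A2) with $L=d^2$ and $\sigma^2=2$;*
- *the regularizer of the true conditional and the Bayes error are both at most $\exp(-\kappa d^{1/3})$.*

On these same problems, given the exact score, Theorem 2 reaches error $0.01$ with a constant number of labels and polynomially many operations. Both lower bounds are proved in Appendix C.

## 6 DISCUSSION

For smooth log-concave classes, the information regularizer controls the error of an efficient nonparametric learner in every dimension. Identity (2) explains why: the regularizer is the error made by using the score of the marginal in place of the score of a class. Recursive majority tolerates a constant amount of this error, and it tolerates the error of a fitted score for the same reason.

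The result has three limitations. The oracle is a real assumption, since Theorems 2 and 5 together show that a sufficiently accurate score cannot always be learned from polynomially many samples. Condition (A3) concerns the modes as well as the labels, so substantially overlapping modes are covered only when they nearly coincide or can be merged into one admissible mode. Finally, the constants and the degree of the polynomial are large. We leave open whether, for every fixed $\sigma^2\gamma$, any fixed excess error can be reached in polynomial time from an exact score.

## A CONTRACTION UNDER COMMON NOISE

Fix a mode $q=e^{-\psi}$ satisfying (A1) and (A2) with $\sigma=1$. Let $\Phi_t(x)$ solve $dX=-\nabla\psi(X)\,dt+\sqrt2\,dB$ from $X_0=x$, with the same $B$ for all $x$. The spectral step below is a weighted analogue of a fact about differential forms on convex domains (Guerini and Savo, 2004).

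**Lemma 6** *With $m_t=\int\Phi_t\,dq$, we have $\mathrm E\int|\Phi_t-m_t|^2dq\le de^{-t}$.*

**Proof** Write $H=\nabla^2\psi$ and $\mathcal L=-\Delta+\nabla\psi\cdot\nabla$. The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty\subset L^2(q)$ (Bakry, Gentil, and Ledoux, 2014). Hence $f\in L^2(q)$ is in its domain whenever $\mathcal Lf\in L^2(q)$ as a distribution. By (A2), its spectrum avoids $(0,1)$.

We claim that $\mathcal L+H\succeq1$ on vector fields. Suppose instead that the bottom $\lambda$ of its spectrum is below 1. By (A2), the Rayleigh quotient is at least 1 on fields of mean zero, a subspace of codimension $d$. So $\lambda$ is an eigenvalue, with a smooth eigenfield $v\in H^1(q)$. Moreover $\lambda>0$. Otherwise $v$ would be constant with $Hv=0$, so $\psi$ would be affine along $v$ and $q$ would not be integrable.

Put $a=\nabla\psi\cdot v-\operatorname{div}v$ and $\omega_{ij}=\partial_iv_j-\partial_jv_i$. Integration by parts, extended to $H^1(q)$ by density, gives

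$$\lambda\|v\|^2=\|\nabla v\|^2+\langle v,Hv\rangle=\|a\|^2+\tfrac12\|\omega\|^2. \tag{9}$$

Differentiating the eigenvalue equation gives
$$\mathcal La=\lambda a,\qquad\mathcal L\omega+H\omega+\omega H=\lambda\omega.$$
The first equation forces $a=0$. Pair the second with $\omega$ and apply $\mathcal L+H\succeq\lambda$ to each column. This yields $\int\mathrm{Tr}(\omega H\omega^T)\,dq\le0$. Hence $\omega H=0$, and $H\omega=0$ by antisymmetry. Then $\mathcal L\omega=\lambda\omega$, so $\omega=0$. This contradicts (9) and proves the claim.

The Jacobian $J_t$ of $\Phi_t$ satisfies $\dot J_t=-H(\Phi_t)J_t$. Since $H$ is bounded, the Feynman–Kac formula gives, for matrix fields $M$,
$$\mathrm E[J_t^TM(\Phi_t)J_t]=e^{-t\mathcal A}M,\qquad\mathcal AM=\mathcal LM+HM+MH.$$
The operator $\mathcal A$ is self-adjoint, and $\mathcal A\succeq1$ by the claim. Therefore
$$\mathrm E\int\|J_t\|_{\mathrm{HS}}^2\,dq=\langle I,e^{-t\mathcal A}I\rangle\le de^{-t}.$$
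Apply (A2) to each coordinate of $\Phi_t$. □

## B TECHNICAL RESULTS FOR THE LEARNING BOUND

Along an edge, either particle of (5) has the continuous interpolation

$$dX_t=\big(s(X_{[t]})+v_{[t]}\big)dt+\sqrt2\,dB_t,\qquad0\le t\le\tau, \tag{10}$$

where $[t]$ is the last grid time and $v$ is adapted, with $|v|\le\tau^{-1/2}$. For a mode $c$ and any continuous path, define

$$U_t=|s(X_{[t]})-b_c(X_{[t]})|+|b_c(X_{[t]})-b_c(X_t)|.$$

Call the path *$c$-clean* if $\int_0^\tau U_t^2\,dt\le1/16$. In that case $\int_0^\tau U_t\,dt\le\sqrt\tau/4$.

Let $P_c$ be the time-$\tau$ transition operator of the exact diffusion $dX=b_c(X)\,dt+\sqrt2\,dB$. Let $\alpha_c(x)$ be the probability that this diffusion, started at $x$, is not $c$-clean. In stationarity, the spectral theorem gives
$$\mathrm E|b_c(X_0)-b_c(X_t)|^2\le2t\,\mathrm E_c\|\nabla b_c\|^2_{\mathrm{HS}}\le2tdL^2.$$
By Markov's inequality and the choice of $\eta$,

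$$\mathrm E_c\alpha_c\le32\tau\,(e_c+2/n). \tag{11}$$

**Lemma 7** *Let $f:\mathbb R^d\to[0,1]$ be measurable. Let $Z=f(X_\tau)$ if the path is $c$-clean, and $Z=1$ otherwise. Every process (10) started at $x$ satisfies*
$$\mathrm EZ\le e^3\big(\alpha_c(x)+P_cf(x)\big)^{3/4}.$$

**Proof** Let $T$ be the first time at which $\int_0^tU^2=1$, or $\tau$ if there is no such time. Put
$$a_t=\big(s(X_{[t]})+v_{[t]}-b_c(X_t)\big)1\{t\le T\}/\sqrt2,$$
so that $\int|a_t|^2dt\le2$. By Girsanov's theorem, $W=B+\int a\,dt$ is a Brownian motion under an equivalent measure $\mathbb Q$, and

$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int a\,dW-\frac12\int|a|^2dt\Big),\qquad\mathrm E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^4\le e^{12}.$$

Up to time $T$, the process $X$ equals the exact diffusion driven by $W$. The two paths have the same value of $Z$, because neither is clean if $T<\tau$. Thus $\mathrm E_{\mathbb Q}Z\le\alpha_c(x)+P_cf(x)$. Hölder's inequality and $Z^{4/3}\le Z$ finish the proof. □

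The change of measure costs an exponent $3/4$. Requiring two failures among five independent trials doubles it, which leads to the operator

$$T_cf=\min\big\{1,\ K(\alpha_c+P_cf)^{3/2}\big\},\qquad K=\tbinom52e^6.$$

The next lemma says that failures do not accumulate with depth.

**Lemma 8** *If $\mathrm E_c\alpha_c\le\delta/(16K)$, $0\le f\le1$ and $\mathrm E_cf\le\delta$, then for every $\ell\ge0$*
$$\mathrm E_cT_c^\ell f\le2^{-\ell}\,\mathrm E_cf+(1-2^{-\ell})\,4K\,\mathrm E_c\alpha_c.$$

**Proof** By (A2),
$$\mathrm E_c(P_cf)^2\le(\mathrm E_cf)^2+e^{-2\tau}\mathrm E_cf\le2\delta\,\mathrm E_cf.$$
Cauchy–Schwarz then gives $\mathrm E_c(P_cf)^{3/2}\le\sqrt{2\delta}\,\mathrm E_cf$. Since $(a+b)^{3/2}\le2a^{3/2}+2b^{3/2}$ and $2K\sqrt{2\delta}\le1/2$,
$$\mathrm E_cT_cf\le2K\,\mathrm E_c\alpha_c+\tfrac12\mathrm E_cf.$$
The right side is at most $\delta$, so the bound can be iterated. □

**Theorem 9** *Under (A1)–(A4) there are regular modes and sets $G_c$ with properties (i)–(iii) of Section 4.2.*

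**Proof** Call $c$ regular if $\mathrm E_c\alpha_c+t_c\le\delta/(16K)$, with $t_c$ from Lemma 1. By (2), (11), Lemma 1 and Markov's inequality, the other modes have total weight at most $C(\gamma+\varepsilon+1/n)$. Regular modes of one cluster are within total variation $\delta/2$, which gives (ii). In each cluster that has a regular mode, fix one as its representative.

*Reliable nodes.* Fix one of the two particles, a regular mode $c$, and the representative $r$ of its cluster. An edge is *clean* if the path of this particle is $c$-clean (in the first stage) or $r$-clean (in the other stages). Define *reliable* nodes from the leaves upward:

- A leaf is reliable if the particle is in $S_{g(c)}$.
- An inner node is reliable if at least four of its children are reliable and are reached by clean edges.
- A node at depth $\ell_1$, with the particle at $x$, must in addition satisfy $|\Phi_{\ell_2\tau}(x)-m_{\ell_2\tau}|\le1$ along all $5^{\ell_2}$ second-stage branches below it. Here $\Phi$ is the exact flow of mode $r$, driven by the noise of the branch.

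Suppose that a child is unreliable with conditional probability at most $f$ evaluated at the particle's position, wherever the other particle is. Given the pair at the parent, the five edges with their subtrees are independent. By Lemma 7, at least two of them fail with probability at most $T_cf$ in the first stage, and $T_rf$ in the others. This bound is again uniform in the position of the other particle.

Let $\chi(x)$ be the probability that the additional condition fails. By Lemma 6,
$$\mathrm E_r\chi\le5^{\ell_2}de^{-\ell_2\tau}\le d\,2^{-\ell_2}\le\delta/4.$$
A node at depth $\ell_1$ is thus unreliable with probability at most
$$f_r=\min\big\{1,\ \chi+T_r^{\ell_2+\ell_3}(1-1_{S_{g(r)}})\big\}.$$
Since $1-p_r(S_{g(r)})\le t_r\le\delta/4$, Lemma 8 gives $\mathrm E_rf_r\le\delta/2$. Hence $\mathrm E_cf_r\le\delta$.

The root is unreliable with probability at most $F_c=T_c^{\ell_1}f_r$. By Lemma 8 and (11), $\mathrm E_cF_c\le C(e_c+1/n)$. Set $G_c=\{F_c\le1/8\}$. Markov's inequality and (2) give (i).

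*The vote.* Let $x\in G_c$ and $x'\in G_{c'}$. With probability at least $3/4$, the root is reliable for both particles, with respect to $c$ and $c'$. A node that is reliable for both has at least three children that are reliable for both and are reached by edges clean for both. We obtain a ternary subtree of full depth. If all its leaves vote correctly, so does the root, whatever happens elsewhere in the tree.

If $g(c)\ne g(c')$, the particles at each of these leaves lie in disjoint sets, and the leaf votes 0.

If $g(c)=g(c')$, the particles share the representative $r$. Follow a branch of the subtree through the second stage. Convexity gives $\langle b_r(y)-b_r(y'),y-y'\rangle\le0$. So each particle departs from the exact flow of its starting point by at most $\int U_t\,dt\le\ell_2\sqrt\tau/4$. Both exact trajectories end within distance 1 of the same point $m_{\ell_2\tau}$. The particles therefore enter the third stage at distance at most $2+\ell_2\sqrt\tau/2$.

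The map $y\mapsto y+\eta b_r(y)$ is nonexpansive because $\eta L\le1$. In the third stage, the distance $D$ between the particles consequently obeys

$$D_{t+\eta}\le\Big(D_t+\eta|s-b_r|(X_t)+\eta|s-b_r|(X'_t)-\eta/\sqrt\tau\Big)_+. \tag{12}$$

Until they meet, each clean edge reduces $D$ by at least $\sqrt\tau/2>1$. They meet within $\ell_2+2$ edges, and the leaf votes 1. This proves (iii). □

**Proof of Theorem 3** Convexity was used only in Lemma 6 and in showing that the particles meet. Take $\eta=1/\lceil\Lambda ndL^2\rceil$, $\ell_2=\lceil\Lambda\log(4d/\delta)\rceil$ and $\ell_3=1$. Replace the additional condition at depth $\ell_1$ by $|x-\mathrm E_rX|^2\le4d/\delta$. By (A2), it fails with $p_r$-probability at most $\delta/4$.

In the second stage, (8) gives $\dot D\le-D/\Lambda+\Lambda+U_t+U'_t$. Along a clean branch, the stage therefore ends with
$$D\le D_*:=1+\Lambda^2+\frac{\sqrt\tau}{1-e^{-\tau/\Lambda}}.$$
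Since $\eta L^2\le1/\Lambda$, (8) also shows that $y\mapsto y+\eta b_r(y)$ increases distances by at most $\eta\Lambda$. In the third stage, project $v$ onto the ball of radius $\Lambda+(D_*+\sqrt\tau)/\tau$. The argument of (12) then makes the particles meet within one clean edge.

For this last level, the proof of Lemma 7 applies with a larger constant, and $K$ becomes some $K'\ge K$ that depends only on $\Lambda$. Define regular modes with $K'$ in place of $K$. The failure bound for the parent of a leaf then has $p_r$-mean at most $2K'(\mathrm E_r\alpha_r+t_r)\le\delta/4$. All higher levels use the original operators, so the rest of Theorem 9 and Section 4.2 apply unchanged. The tree has size $n^{O(1)}(4d/\delta)^{O(\Lambda)}$. □

## C PROOFS OF THE LOWER BOUNDS

**Proof of Theorem 4** Let $D=\binom dm$. For $\theta\in\{\pm1\}^D$ set

$$f_\theta(x)=\sqrt{\frac\gamma{mD}}\sum_{|I|=m}\theta_I\prod_{i\in I}x_i,\qquad h_\theta(1|x)=\frac1{1+e^{-f_\theta(x)}}.$$

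Then $R(h_\theta)\le\frac14\mathrm E|\nabla f_\theta|^2=\gamma/4$. The Kullback–Leibler divergence between two of these models is at most $\frac18\|f_\theta-f_{\theta'}\|_2^2\le\gamma/2$ per example.

By the Gilbert–Varshamov bound, there are at least $e^{D/8}$ sign vectors at mutual Hamming distance at least $D/4$. For any two of them, $u=f_\theta-f_{\theta'}$ satisfies $\|u\|_2^2\ge\gamma/m$. Gaussian hypercontractivity gives $\|u\|_4^2\le3^m\|u\|_2^2$.

Put $A=3^{m+1}$. The event $\max(|f_\theta|,|f_{\theta'}|)>A$ has probability at most $2/A^2$, so by Cauchy–Schwarz it carries less than half of $\|u\|_2^2$. On $[-A,A]$ the slope of the logistic function is bounded below. Hence $\|h_\theta-h_{\theta'}\|_2^2\ge16\kappa_m\gamma$ for some $\kappa_m>0$.

By Fano's inequality, every rule misidentifies $\theta$ with average probability at least
$$1-\frac{n\gamma/2+\log2}{D/8}\ge\frac14.$$
Decoding $\hat h$ to the nearest $h_\theta$ gives the claim. □

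**Proof of Theorem 5** We use random polytopes in the style of (Nazarov, 2003; Klivans, O'Donnell, and Servedio, 2008). It suffices to treat labeled examples. Let $\Psi$ be the standard Gaussian upper tail, and set
$$t=d^{1/6},\qquad m=t^2/10^4,\qquad M=m/\Psi(t)=e^{t^2/2+o(t^2)}.$$
Let $\Pi_+$ and $\Pi_-$ be independent Poisson processes of intensity $M\,\mathcal N(0,I_d)$, and put
$$Q_y=\{x:\langle u,x\rangle\le t\sqrt d\ \text{ for all }u\in\Pi_y\}.$$
A *proposal* consists of a standard Gaussian $\xi$ and an independent uniform sign $y$. It is accepted if $\xi\in Q_y$. An example is $(\xi+\zeta/d,\,y)$, where $(\xi,y)$ is an accepted proposal and $\zeta$ is a fresh standard Gaussian.

Each class is a Gaussian restricted to a convex set and convolved with $\mathcal N(0,d^{-2}I)$. It is smooth and log-concave, with $L=d^2$ and Poincaré constant at most $1+d^{-2}$.

Let $Z$ be the acceptance probability given $\Pi_\pm$. Since $|\xi|\le\sqrt d$ with probability at least $1/2$, we have $\mathrm EZ\ge e^{-m}/2$. As a prior on problems, we take the Poisson law reweighted by $Z/\mathrm EZ$.

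*The Bayes error.* Predict a sign $y$ for which $\mathrm{dist}(x,Q_y)\le2/\sqrt d$. This errs only if $|\zeta|>2\sqrt d$, which has probability at most $e^{-d/2}$, or if $\mathrm{dist}(\xi,Q_{-y})\le4/\sqrt d$. In the second case, $\Pi_{-y}$ has no point $u$ with $|u|\le2\sqrt d$ and $\langle u,\xi\rangle>t\sqrt d+8$.

A proposal satisfies $|\xi|^2\ge(1-1/(20t^2))\,d$ except with probability at most $e^{-t^2/1600}\le e^{-6m}$. For such $\xi$ and large $d$, the expected number of these points $u$ is at least
$$M\big(\Psi(t+1/(10t))-e^{-d/2}\big)\ge m/2.$$
Given the proposal, acceptance is independent of $\Pi_{-y}$. The prior mean of the Bayes error $\beta$ is therefore at most $e^{-d/2}+e^{-m/2}+2e^{-5m}$. So $\beta\le e^{-m/4}$ with prior probability $1-o(1)$.

*The regularizer.* The class scores are $b_y(x)=-d\,\mathrm E[\zeta|x,y]$. Write $h_y=h(y|x)$. By Cauchy–Schwarz and Jensen's inequality,

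$$R(h)=\mathrm E\big[h_+h_-|b_+-b_-|^2\big]\le2\big(\mathrm E\,h_+h_-\big)^{1/2}\Big(\mathrm E\sum_yh_y|b_y|^4\Big)^{1/2}\le4d^3\sqrt\beta.$$

Thus, for small enough $\kappa$, the problem has the stated properties with prior probability $1-o(1)$.

*The error of a learner.* Suppose the learner uses at most $e^m$ examples. Give it instead $N=\lceil e^{4m}\rceil$ proposals $(\xi_i,y_i)$ together with their acceptance bits. Under the prior, $Z\ge e^{-2m}$ except with probability at most $2e^{-m}$. So with probability $1-o(1)$ it can generate its examples from these proposals.

Let $\hat y$ be its prediction at $\xi_0+\zeta/d$, where $\xi_0$ is a fresh Gaussian. The prior mean of the correlation between its prediction and the label of a test example is

$$\frac1{2\,\mathrm EZ}\,\mathrm E\Big[\hat y\,\big(1_{Q_+}(\xi_0)-1_{Q_-}(\xi_0)\big)\Big], \tag{13}$$

with expectations under the original Poisson law.

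Let $H_i=\{u:\langle u,\xi_i\rangle>t\sqrt d\}$ and $H=\bigcup_{i\ge1}H_i$. Given $\xi_0$ and the proposals, $\hat y$ depends on $\Pi_\pm$ only through their restrictions to $H$. The event $\xi_0\in Q_y$ says that $\Pi_y$ misses $H_0$. If we replace $H_0$ by $H_0\setminus H$, the expectation in (13) vanishes by independence and symmetry.

The replacement matters only if some Poisson point lies in $H_0\cap H$. Splitting on $|u|^2\le3d/2$, we bound the probability of this event by

$$2NM\,\mathrm E_u\Psi\big(t\sqrt d/|u|\big)^2\le2NM\big(e^{-2t^2/3}+e^{-d/25}\big).$$

Hence (13) is at most $\exp(5m-t^2/6+o(t^2))=o(1)$. The prior mean of the classification error is at least $1/2-o(1)$, so some problem with the stated properties has error at least $0.49$. □
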